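# An inverse Sanov theorem for Markov chains with many states

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior distribution of a Markov transition matrix when the number $S$ of states may grow with the sample. The prior is the conjugate prior that is flat in the natural parameters. Suppose that the effective resistances of the graph traced by the sample are small compared with $1/\log S$. We prove that the logarithm of every posterior tail probability of a stationary mean is given by the reversed relative entropy, up to a small relative error and an additive constant, uniformly in $S$. The upper bound holds for all convex sets of stationary pair distributions. For reversible chains with commute times of order $S$, a sample size much larger than $S\log S$ suffices. With independent symmetric Dirichlet rows, the conclusion can fail throughout the range between $S\log S$ and $S^2$.

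**MSC 2020 subject classification**: 60F10, 62M05, 62F15

## 1 Introduction

A Bayesian who wants to guard against a rare outcome needs to know the tails of the posterior distribution. For independent observations from a finite set, these are described by the inverse Sanov theorem of Ganesh and O'Connell [12]. The rate function is relative entropy, with its arguments in the opposite order to that in Sanov's theorem.

For Markov chains on a fixed finite set, the corresponding large deviation principle is due to Papangelou [15]; see also Paschalidis and Vassilaras [16], who were concerned with buffer overflow. Eichelsbacher and Ganesh [9] derive it from the independent case and add a moderate deviation principle. Their moderate deviation proof compares the posterior with one under which the rows of the matrix are independent.

These results neglect terms that depend on the dimension of the model, which can be of order $S^2$. In applications this dimension may exceed the sample size. Trendelkamp-Schroer *et al.* [19] single out the choice of a prior for chains with many states as a basic problem, and recommend priors that charge only the observed transitions. The Bayesian bootstrap of Fuh and Fan [11] also has this property. Gaussian approximations of the whole posterior, such as that of Katsevich [13], need a sample size beyond the square of the dimension and do not reach the far tails.

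For independent observations there are bounds that do not involve the dimension: Csiszár's inequality for convex sets [7] on the sampling side, and bounds for linear functionals of Dirichlet vectors [3] on the posterior side. They rest on linearity and convexity, and both are lost for Markov chains. A stationary mean is a ratio of polynomials in all the rows, and the posterior rate function need not be convex in the stationary pair distribution.

We prove that the inverse Sanov theorem nevertheless holds uniformly in the number of states, for a suitable prior and under one condition that can be checked from the data. A single two-sided estimate covers moderate deviations, large deviations, and regimes that do not occur for a fixed state space. We know of no earlier result of this kind for Markov chains. The prior is the flat member of the Diaconis–Ylvisaker family [8] for the exponential family of Markov kernels [14]. It couples the rows through a spanning tree polynomial, and we show by example that this coupling cannot be omitted.

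The proof of the upper bound starts from a transport inequality for log-concave measures [4, 6]. We then show that a change of the chain with small relative entropy changes the logarithm of the stationary distribution by a function of small Dirichlet energy. Up to small uniform errors there are few such functions, and once one of them is fixed the problem is nearly convex. The plan of partitioning according to a quantity of low complexity comes from nonlinear large deviations [5, 2]. Our use of time reversal and of a spanning tree Jacobian was suggested by work on Dirichlet environments [17].

## 2 Statement of the main results

Let $X_0,\dots,X_n$ be an observed path with $X_n=X_0=o$. A general path is cut at its last return to $X_0$. Let $\Omega$ be the set of visited states and suppose that $S=|\Omega|\ge2$. Let $N_e$ be the number of transitions along $e=(i,j)$, and put
$$E=\{e:N_e\ge1\},\qquad N_i=\sum_jN_{ij}=\sum_jN_{ji},\qquad \hat p_{ij}=\frac{N_{ij}}{N_i},\qquad \hat\pi_i=\frac{N_i}{n}.$$
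In a sum over $e$, the letters $i$ and $j$ denote the initial and final states of $e$.

Let $\mathcal Q$ be the set of stochastic matrices with support $E$. Each $Q\in\mathcal Q$ is irreducible. We write $\pi$ for its stationary distribution, $z_e=\pi_iq_e$ for its stationary pair distribution, and $\mu_Q(f)=z\cdot f$ for the stationary mean of $f\in\mathbb R^E$. Put
$$H(Q|Q')=\sum_ez_e\log\frac{q_e}{q'_e},\qquad K(Q)=nH(\hat P|Q),\qquad K(B)=\inf_{Q\in B}K(Q).$$

Let $\tau_i(Q)$ be the determinant of $I-Q$ with row and column $i$ deleted, and let $\Delta=\sum_i\tau_i$. By the matrix tree theorem, $\tau_i$ is the total weight of the spanning trees directed towards $i$, and $\pi_i=\tau_i/\Delta$. We use the improper prior $\Delta(Q)\prod_eq_e^{-1}\,dQ$, where $dQ$ is Lebesgue measure on $\mathcal Q$. The posterior is the probability measure
$$\Pi(dQ)\ \propto\ \Delta(Q)\prod_eq_e^{N_e-1}\,dQ. \tag{1}$$

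**Definitions**: For $\psi\in\mathbb R^\Omega$, write $\nabla\psi_e=\psi_j-\psi_i$ and set
$$\mathcal E(\psi)=\sum_eN_e(\nabla\psi_e)^2,\qquad R=\max_{x,y}\ \sup_{\psi\text{ nonconstant}}\frac{(\psi_x-\psi_y)^2}{\mathcal E(\psi)}.$$
Thus $R$ is the largest effective resistance between two states when each observed transition is a unit resistor.

**Theorem 1** *For each $\varepsilon\in(0,1)$ there are $\delta_\varepsilon>0$ and $C_\varepsilon<\infty$, depending only on $\varepsilon$, with the following property. If $R\log S\le\delta_\varepsilon$, then for every convex Borel set $\mathcal C\subset\mathbb R^E$ the event $B=\{Q:z\in\mathcal C\}$ satisfies*
$$\log\Pi(B)\le-(1-\varepsilon)K(B)+C_\varepsilon .$$

For half-spaces this bound is sharp at every level.

**Theorem 2** *The constants in Theorem 1 can be chosen so that, if $R\log S\le\delta_\varepsilon$, then every nonempty set $B=\{Q:\mu_Q(f)\ge u\}$, with $f\in\mathbb R^E$ and $u\in\mathbb R$, satisfies*
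$$\big|\log\Pi(B)+K(B)\big|\le\varepsilon K(B)+C_\varepsilon .$$

Both theorems concern an individual path, and no assumption is made about how it was generated. We next consider paths drawn from a Markov chain.

**Assumption A**: For each $T$ we observe $T$ steps of an irreducible chain with transition matrix $P$ on $S\ge2$ states, started from a given state. The chain may depend on $T$. Let $P^*$ be its time reversal, and let $\kappa$ be the largest mean commute time between two states for $(P+P^*)/2$. Suppose that $\kappa\log S/T\to0$.

**Corollary 1** *Under Assumption A, with probability tending to one, the cut path visits every state and $R\le2\kappa/T$. Hence, for each $\varepsilon$, with probability tending to one the conclusions of Theorems 1 and 2 hold for all $\mathcal C$, $f$ and $u$ simultaneously.*

For random walks on regular expanders, hypercubes, or tori of dimension at least three, we have $\kappa=O(S)$. In these cases the assumption is $T\gg S\log S$.

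For an irreducible matrix $Q$ and a function $f$ of its transitions, there is a unique function
$$\xi=f-\mu_Q(f)+\nabla w\quad\text{such that}\quad\sum_jq_{ij}\xi_{ij}=0\ \text{ for all } i. \tag{2}$$
The asymptotic variance of $f$ is $\sigma_Q^2(f)=\sum_ez_e\xi_e^2$.

**Corollary 2** *Suppose that Assumption A holds. Let $f$ be a nonrandom function, which may depend on $T$, with $\sigma^2=\sigma_P^2(f)>0$, and let $\xi$ be given by (2) for $P$. Let $a=a_T\to\infty$ satisfy*
$$\frac{a^2}{T}\Big(\kappa+\frac{\max_e\xi_e^2}{\sigma^2}\Big)\to0 .$$
*Then, for every $x>0$, in probability,*
$$\frac1{a^2}\log\Pi\Big(\mu_Q(f)-\mu_P(f)\ge\frac{xa\sigma}{\sqrt T}\Big)\to-\frac{x^2}2 .$$

The last result shows that new speeds occur, and that the factor $\Delta$ in (1) matters.

**Proposition 1** *Consider the chain on $\{o,1,\dots,L\}$, started at $o$, with $p_{oi}=1/L$ and $p_{io}=p_{ii}=1/2$ for $1\le i\le L$. Let $L\to\infty$ and $T/(L\log L)\to\infty$, so that Assumption A holds. The following limits hold in probability.*

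*(a) For fixed $u\in(0,1/3)$,*
$$\frac{L}{T\log L}\log\Pi(\pi_o\le u)\to-\frac13 .$$

*(b) Fix $\alpha\ge0$, and let $\Pi^\alpha$ be the posterior on $\mathcal Q$ with independent Dirichlet rows of parameters $N_e+\alpha$. If $T/L^2\to0$, there are levels $u_T$ such that $B=\{\pi_o\le u_T\}$ has $K(B)\to\infty$ but $\Pi^\alpha(B)\to1$.*

**Remarks**: Theorems 1 and 2 use only that $N$ counts the transitions of some closed path. They therefore cover the proper conjugate priors obtained by adding a fictitious closed path to the data, with $K$ and $R$ computed from the total counts. Theorem 2 also covers ratios $\mu_Q(f)/\mu_Q(g)$ with $g\ge0$, $g\ne0$, such as the mean reward between visits to a state. Its lower bound does not extend to all convex sets, as a singleton shows. For irreversible chains, $\kappa$ can be much larger than the commute times of $P$ itself, and we do not claim that Assumption A is necessary.

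## 3 Proofs of the results

The letters $c$ and $C$ denote positive absolute constants which may change from line to line. We assume throughout that $R$ is small and that $\mathcal Q$ is not a single point. Expectations $\mathbf E$ and norms $\|\cdot\|_p$ refer to $\Pi$ unless stated otherwise.

For $f\in\mathbb R^E$ put $\|f\|^2=\sum_eN_ef_e^2$. Call $f$ *centred* if $\sum_jN_{ij}f_{ij}=0$ for all $i$. The *centred version* of $f$ is obtained by subtracting its row means under $\hat P$. We also write
$$r_i=\frac{\pi_i}{\hat\pi_i},\qquad h(x)=x-1-\log x,\qquad m(x)=\min(x^2,|x|).$$
Then $H(Q|Q')=\sum_ez_eh(q'_e/q_e)$, and
$$m(x-y)\le C\big(h(e^x)+h(e^y)\big). \tag{3}$$
Since $\sum_i\hat\pi_ir_i=1$, the maximum of $|\log r_i|$ is at most the oscillation of $\log r$. Taking $\psi=1_i$ in the definition of $R$ gives $N_i\ge1/(2R)$. Because $z'\cdot\nabla w=0$, the function in (2) satisfies
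$$\mu_{Q'}(f)-\mu_Q(f)=z'\cdot\xi . \tag{4}$$

We recall some standard facts about finite chains [1, Chapters 2 and 9]. For $x\ne y$, let $\beta_{xy}$ be the probability that the chain started at $x$ reaches $y$ before returning. Let $\kappa_{xy}$ be the mean commute time, with $\kappa_{xx}=0$, and let $\tau_{xy}$ be the principal minor of $I-Q$ with $x$ and $y$ deleted. Then
$$\pi_x\beta_{xy}=\pi_y\beta_{yx}=\frac1{\kappa_{xy}},\qquad \pi_x\pi_y\kappa_{xy}=\frac{\tau_{xy}}{\Delta},\qquad \sigma_Q^2(1_i)\le2\pi_i^2\sum_x\pi_x\kappa_{xi}. \tag{5}$$
If $\psi_v$ is the probability of hitting $y$ before $x$ from $v$, then
$$\sum_ez_e(\nabla\psi_e)^2=2\sum_i\pi_i\psi_i(\psi-Q\psi)_i=2/\kappa_{xy}. \tag{6}$$
In particular, the commute times of $\hat P$ are at most $2nR$.

Let $\mathcal H$ be the space $\{\psi:\psi_o=0\}$ with squared norm $\mathcal E$, and let $G_x\in\mathcal H$ represent evaluation at $x$. Both $G_x$ and $G_x-G_y$ have norm at most $\sqrt R$.

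We shall also use the matrix Chernoff bound [20, Theorem 1.1]. Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $b$, and that their sum has mean at least $\lambda I$. Then the sum is at least $\lambda I/2$ outside an event of probability at most $de^{-\lambda/(8b)}$.

**Two descriptions of the posterior**: For $\Gamma\in(0,\infty)^E$, put $\Gamma_i=\sum_j\Gamma_{ij}$ and let $Q(\Gamma)$ have entries $\Gamma_e/\Gamma_i$. Define
$$U(\Gamma)=\Delta(Q(\Gamma))\prod_i\Gamma_i .$$
The functions $U$, $U\pi_i$ and $Uz_e$ are polynomials with nonnegative coefficients. Each of their monomials contains exactly one variable from each row. Consequently:

($*$) If the $\Gamma_e$ are independent with means $b_e$, and their law is reweighted by $U(\Gamma)/U(b)$, then the mean of $z$ is the stationary pair distribution of $Q(b)$. The reweighted law is a mixture, over the monomials of $U$, of product laws in which the variables of the monomial are size-biased.

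Let $\Gamma^0_e$ be independent gamma variables with shapes $N_e$ and unit scale. After reweighting, $Q(\Gamma)$ has law $\Pi$ and $\Gamma_i$ is gamma with shape $N_i+1$. We denote this law of $\Gamma$ by $\Pi$ too. It can be realized with $\Gamma\ge\Gamma^0$. Given the monomial, $q_e$ has a beta law with first parameter at most $N_e+1$ and total parameter $N_i+1$. Hence
$$\mathbf E\,nz_e=N_e,\qquad \|q_e/\hat p_e\|_p\le Cp\quad(p\ge1). \tag{7}$$

For the second description, let $\Theta$ be the quotient of $\mathbb R^E$ by the functions $\nabla\psi+s$, with $s$ constant. By the Perron–Frobenius theorem, $Q\mapsto\log q$ is a diffeomorphism from $\mathcal Q$ onto $\Theta$. Let $\Lambda(\theta)$ be the logarithm of the spectral radius of the matrix with entries $e^{\theta_e}$ on $E$ and zero elsewhere. It is smooth and convex, and at $\theta=\log q$ it has value $0$, gradient $z$ and Hessian $\sigma_Q^2$ (see [14]).

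**Lemma 1** *On $\Theta$, the posterior has density $e^{-V}$ with $V(\theta)=n\Lambda(\theta)-N\cdot\theta+\mathrm{const}$. For every compact $B\subset\mathcal Q$,*
$$\mathbf E\min_{Q'\in B}nH(Q|Q')\le-\log\Pi(B). \tag{8}$$
*If $W=W(f)=(nz-N)\cdot f$ and $g$ is nondecreasing and locally Lipschitz, then*
$$\mathbf E\,Wg(W)=\mathbf E\,g'(W)\,n\sigma_Q^2(f). \tag{9}$$

*Proof*: In the coordinates $\theta_e=\log q_e+b_i$, Lebesgue measure on $\mathbb R^E$ is $\prod_eq_e^{-1}dQ\,db$. Now use the coordinates $\theta=\log q+\nabla\psi+s$, with $\psi_o=0$. On the set $\psi=0$, $s=0$ the two $Q$-coordinates agree, and $db=(Q-I)\,d\psi+\mathbf 1\,ds$. The Jacobian there is therefore the determinant of $I-Q$ with column $o$ replaced by $\mathbf 1$. All cofactors in row $i$ of $I-Q$ equal $\tau_i$, so this determinant is $\Delta$. Thus the prior is Lebesgue measure on $\Theta$, which proves the first assertion.

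The derivatives of $V$ and $W$ in direction $f$ are $W$ and $n\sigma_Q^2(f)$. Since $W$ is bounded and $e^{-V}$ decays exponentially, integration by parts gives (9). This is the Stein identity for moment maps [10].

Inequality (8) is a case of the transport inequality in [4, 6], and we recall the argument. For $0<t<1$ let
$$F_t(\theta)=\min_{\theta'\in B}\big\{(1-t)V(\theta)+tV(\theta')-V((1-t)\theta+t\theta')\big\}\ge0 .$$
The Prékopa–Leindler inequality gives $(\mathbf Ee^{F_t/(1-t)})^{1-t}\,\Pi(B)^t\le1$. By Jensen's inequality, $\mathbf EF_t/t\le-\log\Pi(B)$. As $t\to0$, the expression in braces divided by $t$ converges, uniformly on $B$, to
$$V(\theta')-V(\theta)-V'(\theta)(\theta'-\theta)=nH(Q|Q').$$
Fatou's lemma completes the proof. ∎

By inner regularity, (8) has the following consequence for Borel sets $B_0$ and $B$:
$$\text{if }\ \Pi(B_0)\ge\tfrac12\ \text{ and }\ nH(Q|Q')\ge k\ \text{ on }B_0\times B,\ \text{ then }\ \Pi(B)\le e^{-k/2}. \tag{10}$$

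**Lemma 2** *For $s\ge C\sqrt R$ and all $x,y$, we have $\Pi(|\log(r_x/r_y)|\ge s)\le e^{-c\,m(s)/R}$. Also, $\|r_i\|_p\le C$ for $p\le c/R$.*

*Proof*: The minors of $I-Q$ are affine in each row, and $\Pi$ is a product of Dirichlet laws reweighted by $\Delta$. So (5) gives
$$\mathbf E\,r_xr_y\kappa_{xy}(Q)=\kappa_{xy}(\hat P)\le2nR .$$
Apply (9) with $f=1_i$, so that $W=N_i(r_i-1)$, and let $g(W)$ be $\log r_i$ truncated to $[-1,1]$. Since $g'(W)\le1/(n\pi_i)$, the last part of (5) yields $\mathbf E(r_i-1)g(W)\le4R$. By Markov's inequality, the set
$$B_0=\{|\log r_x|+|\log r_y|\le C\sqrt R,\ \kappa_{xy}(Q)\le CnR\}$$
has probability at least $1/2$.

Cut the chain at its visits to $\{x,y\}$. Then $H(Q|Q')$ is the sum of the relative entropies of the pieces starting at $x$ and at $y$, with weights $\pi_x$ and $\pi_y$. Retaining only the endpoint of each piece gives
$$H(Q|Q')\ge\frac{h(\beta'_{xy}/\beta_{xy})+h(\beta'_{yx}/\beta_{yx})}{\kappa_{xy}(Q)}\ge\frac{c}{\kappa_{xy}(Q)}\;m\Big(\log\frac{r'_x/r'_y}{r_x/r_y}\Big),$$
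by (5) and (3). The tail bound follows from (10). The moment bound follows from the tail bound, because $r_i\le\sum_y\hat\pi_y\,r_i/r_y$. ∎

**Lemma 3** *If $f$ is centred and $2\le p\le c/R$, then $\|W(f)\|_p\le Cp\|f\|$.*

*Proof*: Let $\xi$ be given by (2) for the random matrix $Q$. Write $\mathrm{Var}_i$ and $\mathrm{Cov}_i$ for moments under its $i$th row $q_i$. Let $\partial_i$ be the derivative obtained by tilting this row exponentially in direction $f$. By (4), $\partial_iW=n\pi_i\mathrm{Cov}_i(f,\xi)$.

Since $\tau_i$ does not depend on row $i$, under the measure $r_i\,d\Pi$ this row is Dirichlet with parameters $(N_{ij})_j$ and is independent of the other rows. As $f$ is centred, integration by parts in this row gives
$$\mathbf E\,r_iN_i(q_i\cdot f)\,g(W)=\mathbf E\,r_i\,\partial_ig(W).$$
Here $g(x)=x^{2k-1}$, and integrability follows from (9). Summing over $i$,
$$\mathbf E\,Wg(W)=\mathbf E\,g'(W)\sum_iN_ir_i^2\,\mathrm{Cov}_i(f,\xi)\le\tfrac12\,\mathbf E\,g'(W)\big(n\sigma_Q^2(f)+F\big),$$
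where $F=\sum_iN_ir_i^3\,\mathrm{Var}_i(f)$. By (9), the first term on the right is half the left side. Hence $\mathbf EW^{2k}\le(2k-1)\,\mathbf EW^{2k-2}F$, and so $\|W\|_{2k}^2\le2k\|F\|_k$. Finally,
$$F\le\sum_eN_ef_e^2\,r_i^3\,q_e/\hat p_e ,$$
so $\|F\|_k\le Ck\|f\|^2$ by (7) and Lemma 2. ∎

Put $M(\psi)=\sum_eN_e\,m(\nabla\psi_e)$. For $k\in\mathbb Z$, let $\psi^{(k)}$ be $\psi$ truncated to $[k,k+1]$. An interval of length $d$ overlaps at most $d+2$ of these unit intervals, so
$$\tfrac13m(\psi_x-\psi_y)\le\sum_k\big(\psi^{(k)}_x-\psi^{(k)}_y\big)^2\le m(\psi_x-\psi_y). \tag{11}$$
It follows that
$$\sum_k\mathcal E(\psi^{(k)})\le M(\psi),\qquad m(\psi_x-\psi_y)\le3R\,M(\psi). \tag{12}$$

**Lemma 4** *(a) For all $Q\in\mathcal Q$, we have $M(\log r)\le CK(Q)$ and $m(\max_i|\log r_i|)\le CRK(Q)$.*

*(b) Let $0<\eta<1/4$. If $R\log S$ is small enough in terms of $\eta$, there is a set $\mathcal G\subset\mathcal Q$ with $\Pi(\mathcal G)\ge1-\eta$ such that, for all $Q\in\mathcal G$ and $Q'\in\mathcal Q$,*
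$$\max_i|\log r_i|\le\eta,\qquad M(\log\pi'-\log\pi)\le CnH(Q|Q').$$

*Proof*: Let $\psi=\log(\pi'/\pi)$, $\varphi=q'/q$ and $\varphi^*=\varphi e^{-\nabla\psi}$. The last of these is the ratio of the time-reversed transition probabilities. We have $z\cdot\varphi^*=z\cdot\varphi=1$ and $z\cdot\log\varphi^*=z\cdot\log\varphi$. Thus $z\cdot h(\varphi^*)=z\cdot h(\varphi)=H(Q|Q')$, and (3) gives
$$\sum_ez_e\,m(\nabla\psi_e)\le CH(Q|Q'). \tag{13}$$
Part (a) follows from (12) and (13), with $\hat P$ as the first argument.

For (b), let $\mathcal G$ be the set on which $\max_i|\log r_i|\le\eta$ and
$$\sum_enz_e(\nabla u_e)^2\ge\mathcal E(u)/16\quad\text{for all }u\in\mathbb R^\Omega. \tag{14}$$
Applying (14) to each $\psi^{(k)}$, and using (11) and (13), gives the bound on $M$.

It remains to estimate $\Pi(\mathcal G)$. The first condition fails with probability at most $S^2e^{-c\eta^2/R}$, by Lemma 2. For the second, note that $nz_e=r_i(N_i/\Gamma_i)\Gamma_e$. Outside an event of probability $Se^{-c/R}$ we have $\Gamma_i\le2N_i$ for all $i$. Also, $\Gamma^0_e$ dominates a sum of $N_e$ independent exponential variables truncated at $1$, each with mean greater than $1/2$. As in [18], the matrix Chernoff bound on $\mathcal H$, with $b=R$, shows that $\sum_e\Gamma^0_e(\nabla u_e)^2\ge\mathcal E(u)/4$ for all $u$, outside an event of probability $Se^{-c/R}$. Together with $r_i\ge1/2$, these bounds give (14). ∎

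The next lemma uses the perceptron argument for covering numbers [21].

**Lemma 5** *Let $0<\eta<1/4$. The set $\Psi_J=\{\psi\in\mathcal H:M(\psi)\le J\}$ contains a $4\eta$-net $\mathcal N$ for the maximum norm with $\log|\mathcal N|\le C(1+\eta^{-2}JR\log S)$.*

*Proof*: If $u\in\mathcal H$ and $|u_x|>\eta$, then subtracting one of $\pm(\eta/R)G_x$ from $u$ lowers $\mathcal E(u)$ by at least $\eta^2/R$. So $u$ is uniformly within $\eta$ of a sum of at most $R\,\mathcal E(u)/\eta^2$ such terms.

Apply this to each function $\psi^{(k)}-\psi^{(k)}_o$. By (12), the total number of terms is at most $t=\lfloor RJ/\eta^2\rfloor$, and only levels with $|k|\le3t+5$ occur. There are at most $2^{7t+11}(2S)^t$ ways to choose the terms and their levels.

If $\psi$ and $\tilde\psi$ lead to the same choices, then $|\psi^{(k)}-\tilde\psi^{(k)}|\le2\eta<1$ for all $k$. The interval between $\psi_x$ and $\tilde\psi_x$ then overlaps at most two unit intervals, so its length is at most $4\eta$. Take one representative for each choice that occurs. ∎

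**Proof of Theorem 1**: By inner regularity, it suffices to consider a compact set $B\subset\{z\in\mathcal C\}$ with $\Pi(B)=e^{-J}>0$. We shall construct $\bar Q$ whose pair distribution lies in $\mathcal C$ and for which $(1-\varepsilon)K(\bar Q)\le J+C_\varepsilon$. Fix a small $\eta$, and take $R\log S$ small in terms of $\eta$.

*Step 1: fixing the stationary distribution.* Write $\rho=\log(r/r_o)$, and $\rho'$ for the same function of $Q'$. If $Q\in\mathcal G$ and $nH(Q|Q')\le2(J+1)$, then Lemma 4 gives $\rho'-\rho\in\Psi_{C(J+1)}$ and $\max|\rho|\le2\eta$. So $\rho'$ is within $6\eta$ of the net $\mathcal N\subset\Psi_{C(J+1)}$ from Lemma 5.

By (10), the matrices $Q'$ for which $\rho'$ is farther than $6\eta$ from $\mathcal N$ have probability at most $e^{-J-1}<\Pi(B)/2$. Hence, for some $\psi^\circ\in\mathcal N$, the compact set
$$B^\circ=\{Q'\in B:\max|\rho'-\psi^\circ|\le6\eta\}$$
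has probability at least $e^{-J}/(2|\mathcal N|)$. We have $\log|\mathcal N|\le\eta J+C$. Let $Q'=Q'(Q)$ be a measurable minimizer of $H(Q|\cdot)$ over $B^\circ$. By (8),
$$\mathbf E\,nH(Q|Q')\le(1+\eta)J+C. \tag{15}$$

*Step 2: averaging.* Define
$$\bar z=\mathbf E\big[1_{\mathcal G}\,(\pi_o/\pi'_o)\,z'\big].$$
After normalization, $\bar z$ is a barycentre of a compact subset of $\mathcal C$. It therefore belongs to $\mathcal C$, and it is the pair distribution of some $\bar Q\in\mathcal Q$. Put $\ell=\log(\hat p/\bar q)$ and $\bar K=K(\bar Q)=N\cdot\ell$. Define random weights
$$s_i=1_{\mathcal G}\exp(\rho'_i-\rho_i-\psi^\circ_i-8\eta).$$
On $\mathcal G$ they lie in $[e^{-16\eta},1]$.

The relative entropy of $q_i$ with respect to $q'_i$ is nonnegative, and it is at least $q_i\cdot\ell-q'_i\cdot(e^\ell-1)$. Therefore
$$H(Q|Q')\ge\sum_es_iz_e\ell_e-\sum_es_i\pi_iq'_e(e^{\ell_e}-1).$$
Now $\mathbf E\,s_i\pi_iq'_e=e^{-\psi^\circ_i-8\eta}\,\bar z_e$, and $\sum_j\bar q_{ij}(e^{\ell_{ij}}-1)=0$ for each $i$. So the last sum has mean zero, and (15) gives
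$$(1+\eta)J+C\ge\mathbf E\sum_es_i\,nz_e\,\ell_e. \tag{16}$$

*Step 3: removing the weights.* Let $\varphi=\bar q/\hat p$. Then $\ell=(1-\varphi)+h(\varphi)$, the function $1-\varphi$ is centred, and $N\cdot h(\varphi)=\bar K$. Let $f$ be the centred version of $(1-\varphi)1_{\{\varphi\le2\}}$, and let $g=\ell-f$. Thus $g$ is $h(\varphi)$ plus the centred version of $(1-\varphi)1_{\{\varphi>2\}}$, and
$$\|f\|^2\le C\bar K,\qquad N\cdot|g|\le C\bar K,\qquad N\cdot g=\bar K .$$
By (7) and Lemma 2, $nz_e$ has mean $N_e$ and $\|nz_e\|_2\le CN_e$. Also $\|s_i-1\|_2\le C\sqrt\eta$. Hence
$$\mathbf E\sum_es_i\,nz_e\,g_e\ge(1-C\sqrt\eta)\bar K. \tag{17}$$

To treat $f$, expand $s-s_o=\sum_k\lambda_ku_k$ in a fixed orthonormal basis $(u_k)$ of $\mathcal H$. Then
$$\sum_es_i\,nz_e\,f_e=s_oW(f)+\sum_k\lambda_kW(u_kf),$$
where $(u_kf)_e=u_k(i)f_e$ is centred. Since $\sum_ku_k(i)^2=\mathcal E(G_i)\le R$, Lemma 3 gives $\sum_k\mathbf EW(u_kf)^2\le CR\bar K$.

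On $\mathcal G$ we have $|\nabla s|\le\min\{1,|\nabla(\rho'-\rho)|+|\nabla\psi^\circ|\}$. So, by Lemma 4,
$$\sum_k\lambda_k^2=\mathcal E(s)\le C\big(nH(Q|Q')+J+1\big).$$
By (15), this has mean at most $C(J+1)$. The Cauchy–Schwarz inequality now yields
$$\mathbf E\Big|\sum_es_i\,nz_e\,f_e\Big|\le C\sqrt{\bar K}+C\sqrt{R\bar K(J+1)}. \tag{18}$$

Combining (16), (17) and (18), and taking $R\le\eta$, we obtain
$$(1+C\sqrt\eta)J+C/\eta\ge(1-C\sqrt\eta)\bar K .$$
A small enough choice of $\eta$ proves the theorem. ∎

For the lower bound we need to know that $\log U$ is nearly linear in the logarithms of its variables.

**Lemma 6** *There are numbers $0\le\vartheta_e\le4RN_e$ such that, for all $\chi\in(0,\infty)^E$,*
$$\Big|\log\frac{U(N\chi)}{U(N)}-\vartheta\cdot\log\chi\Big|\le C\big(1+R\,N\cdot h(\chi)\big).$$

*Proof*: Put $J=N\cdot h(\chi)$. Normalizing the rows can only lower this sum, so
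$$K(Q(N\chi))\le J. \tag{19}$$
By Lemma 4(a), $|\log r_o|\le C(1+RJ)$ at $Q(N\chi)$. It therefore suffices to prove the estimate for $U_o=U\pi_o$.

Let $\vartheta_e=N_e\,\partial\log U_o/\partial\Gamma_e$ at $\Gamma=N$. Since $U_o$ has nonnegative coefficients, $\vartheta_e\ge0$, and Jensen's inequality gives $\log(U_o(N\chi)/U_o(N))\ge\vartheta\cdot\log\chi$.

By the matrix tree theorem, $U_o(\Gamma)$ is a constant multiple of $\Gamma_o\det\mathsf L(\Gamma)$, where
$$\mathsf L(\Gamma)=\sum_e\Gamma_e\,G_i\otimes(G_i-G_j)$$
is the operator on $\mathcal H$ with bilinear form $\sum_e\Gamma_eu_i(v_i-v_j)$. The symmetric part of $\mathsf L(N)$ is $I/2$, so its inverse has norm at most $2$. Each operator $G_i\otimes(G_i-G_j)$ has trace norm at most $R$. Hence $\vartheta_e\le N_e(2R+1/N_o)\le4RN_e$.

Write $\mathsf L(N)^{-1}\mathsf L(N\chi)=I+\mathsf A_1+\mathsf A_2$, where $\mathsf A_1$ collects the perturbations from the edges with $\chi_e>2$, and $\mathsf A_2$ the others. Then $\|\mathsf A_1\|_{\rm tr}\le CRJ$. The operator $\mathsf A_2$ factors through the isometry $v\mapsto(\sqrt{N_e}\,\nabla v_e)_e$, so
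$$\|\mathsf A_2\|_{\rm HS}^2\le4R\sum_{\chi_e\le2}N_e(\chi_e-1)^2\le CRJ .$$
Applying $\log x\le x-1$ and $x\le(1+x^2)/2$ to singular values, we get
$$\log\det(I+\mathsf A_1+\mathsf A_2)\le\|I+\mathsf A_2\|_{\rm tr}-\dim\mathcal H+\|\mathsf A_1\|_{\rm tr}\le\operatorname{tr}(\mathsf A_1+\mathsf A_2)+CRJ .$$
Since $\log\Gamma_o$ is concave, it follows that
$$\log\frac{U_o(N\chi)}{U_o(N)}\le\vartheta\cdot(\chi-1)+CRJ=\vartheta\cdot\log\chi+\vartheta\cdot h(\chi)+CRJ .$$
Finally, $\vartheta\cdot h(\chi)\le4RJ$. ∎

**Proof of Theorem 2**: The upper bound is Theorem 1. Fix $Q^*\in B$, write $K=K(Q^*)$ and $\varphi=q^*/\hat p$, and let $\xi$ be given by (2) for $Q^*$. By (4),
$$Y:=n\big(\mu_Q(f)-\mu_{Q^*}(f)\big)=nz\cdot\xi .$$
It suffices to show that $\log\Pi(Y\ge0)\ge-(1+2\varepsilon)K-C_\varepsilon$. This is trivial if $\xi=0$, so we may scale $f$ to make $\|\varphi\xi\|=1$.

In this proof, $A$ denotes a quantity of the form $C_\varepsilon(1+K)^Ce^{CRK}$, which may change from line to line. From $N\cdot h(\varphi)=K$ and $N_e\ge1$ we have
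$$\|\varphi-1\|\le C(1+K),\qquad \sum_{\varphi_e<1/2}N_e\le CK. \tag{20}$$

*Step 1: a change of measure.* Let $\gamma=c/(1+K)$ and $\chi=\varphi(1+\gamma\varphi\xi)$. For small $c$ we have $|\gamma\varphi\xi|\le1/2$ and
$$J:=N\cdot h(\chi)\le K+\gamma\|\varphi-1\|+\gamma^2\le K+1 .$$
The function $\varphi\xi$ is centred, so the value of $Y$ at $Q(N\chi)$ is
$$\sum_ir_i\,\frac{N_i}{\sum_jN_{ij}\chi_{ij}}\;\gamma\sum_jN_{ij}(\varphi_{ij}\xi_{ij})^2\ \ge\ \tfrac23\gamma\min_ir_i\ \ge\ 1/A,$$
by (19) and Lemma 4(a).

Choose $b=b_\varepsilon\ge2$ such that $x-1\le(1+\varepsilon)h(x)$ for $x>b$. Consider the independent variables
$$\Gamma_e=\begin{cases}\chi_e\Gamma^0_e,&\chi_e\le b,\\ \Gamma^0_e+N_e(\chi_e-1),&\chi_e>b.\end{cases}$$
Their means are $N_e\chi_e$. Let $\nu$ be their law reweighted by $U/U(N\chi)$. By ($*$),
$$\mathbf E_\nu Y\ge1/A. \tag{21}$$

*Step 2: its cost.* Let $w_e$ be the density of the law of $\Gamma_e$ above with respect to that of $\Gamma_e^0$. Then
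$$D:=\frac{d\nu}{d\Pi}=\frac{U(N)}{U(N\chi)}\prod_ew_e .$$
We claim that, for $0<t\le t_\varepsilon$,
$$\log\mathbf ED^{1+t}\le t(1+\varepsilon)J+C(1+RJ). \tag{22}$$

Suppose first that $\chi_e\le b$. Multiplying the law of $\Gamma_e$ by $w_e^t$ gives a multiple of the gamma law with shape $N_e$ and scale $\tilde\chi_e=\chi_e/(1-t(\chi_e-1))$. The logarithm of the multiple is $N_e$ times
$$\log\tilde\chi_e-(1+t)\log\chi_e\le t\,h(\chi_e)+t^2(\chi_e-1)^2\le t(1+\varepsilon)h(\chi_e), \tag{23}$$
provided that $t_\varepsilon$ is small. For such $t$ we also have $h(\tilde\chi_e)\le h(\chi_e)+4t(\chi_e-1)^2\le2h(\chi_e)$.

If $\chi_e>b$, then $\log w_e\le N_e(\chi_e-1)\le(1+\varepsilon)N_eh(\chi_e)$. In this case put $\tilde\chi_e=\chi_e$, so that the left side of (23) is negative.

Since $U$ is affine in each variable,
$$\log\mathbf ED^{1+t}=\log\mathbf E_\nu D^t\le t(1+\varepsilon)J+\log\frac{U(N\tilde\chi)}{U(N)}-(1+t)\log\frac{U(N\chi)}{U(N)} .$$
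Lemma 6 and (23) now give (22).

*Step 3: a second moment.* Let $p=\min\{1+1/t_\varepsilon+K,\ c/R\}$, where $c$ is so small that Lemmas 2 and 3 apply with exponent $8p$, and $8p\le N_i/2$ for all $i$. If $\delta_\varepsilon$ is small, then $t=1/(p-1)$ satisfies $t\le t_\varepsilon$ and $tJ\le C(1+RK)$. By Hölder's inequality and (22),
$$\mathbf E_\nu|F|\le A\|F\|_p\quad\text{for every }F. \tag{24}$$

Write $\xi1_{\{\varphi\ge1/2\}}=g+\bar g$, where $g$ is centred and $\bar g$ is constant on rows. Then $\|g\|\le2$, and
$$Y=W(g)+\sum_ir_iN_i\bar g_i+\sum_{\varphi_e<1/2}\frac{r_iN_i}{\Gamma_i}\,\Gamma_e\xi_e. \tag{25}$$
By (20), $\sum_{\varphi_e<1/2}N_e\varphi_e|\xi_e|\le C\sqrt K$. Since $\varphi\xi$ is centred,
$$\sum_iN_i|\bar g_i|\le\sum_{\varphi_e\ge1/2}N_e|1-\varphi_e||\xi_e|+\sum_{\varphi_e<1/2}N_e\varphi_e|\xi_e|\le C(1+K).$$
So the first two terms in (25) have $L^2(\nu)$ norm at most $A$, by (24) and Lemmas 2 and 3.

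For the third term, $\|N_i/\Gamma_i\|_{8p}\le2$, so (24) and Lemma 2 bound the $L^4(\nu)$ norm of $r_iN_i/\Gamma_i$ by $A$. If $\varphi_e<1/2$, then under $\nu$ the variable $\Gamma_e/\chi_e$ is a mixture of gamma variables with shapes $N_e$ and $N_e+1$. The $L^4(\nu)$ norm of $\Gamma_e$ is therefore at most $CN_e\varphi_e$. We conclude that $\mathbf E_\nu Y^2\le A$.

By (21) and the Cauchy–Schwarz inequality, $\nu(Y\ge0)\ge1/A$. Hölder's inequality gives
$$\nu(Y\ge0)^{1+t}\le\mathbf ED^{1+t}\;\Pi(Y\ge0)^t .$$
Taking $t=t_\varepsilon$ in (22), we obtain
$$\log\Pi(Y\ge0)\ge-(1+\varepsilon)K-C_\varepsilon\big(1+RK+\log(1+K)\big).$$
This is the required bound when $\delta_\varepsilon$ is small enough. ∎

In the proofs of the corollaries, $\pi^P$ is the stationary distribution of $P$ and expectations refer to the sample.

**Proof of Corollary 1**: Put $\mathcal E_P(\psi)=\sum_e\pi^P_ip_e(\nabla\psi_e)^2$. The Dirichlet principle for $(P+P^*)/2$ gives $(\psi_x-\psi_y)^2\le\kappa\,\mathcal E_P(\psi)/2$. By (6), all mean commute times of $P$ are at most $\kappa$, and hence so are all mean hitting and return times. In particular $\pi_i^P\kappa\ge1$, and the time $n$ of the last return satisfies $n/T\to1$ in probability.

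By the Markov property, a hitting or return time $\zeta$ satisfies $\mathbb E\zeta^k\le k!\,\kappa^{k-1}\mathbb E\zeta$. For $0<\theta\le1/6$, this gives
$$\log\mathbb Ee^{\theta\zeta/\kappa}\le\frac{\theta\,\mathbb E\zeta}{(1-\theta)\kappa}.$$
So the time needed to reach $i$ and return to it $\lceil(1-3\theta)T\pi^P_i\rceil$ times exceeds $(1-\theta)T$ with probability at most $Ce^{-\theta^2T/\kappa}$. A union bound yields
$$\min_i\frac{N_i}{T\pi^P_i}\ge1-o_P(1). \tag{26}$$

The first $\lceil T\pi^P_i/2\rceil$ transitions out of each state $i$ form an independent family. By (26), they all belong to the cut path with probability tending to one. The matrix Chernoff bound, with $\lambda=T/2$ and $b=\kappa/2$, then shows that
$$\mathcal E\ge T\mathcal E_P/4 \tag{27}$$
with probability tending to one. This implies $R\le2\kappa/T$. ∎

**Proof of Corollary 2**: Scale $f$ so that $T\sigma^2=1$. Then $a\max|\xi|\to0$, and the event in question is $B=\{nz\cdot\xi\ge xan/T\}$. By Corollary 1, it suffices to prove that $K(B)/a^2\to x^2/2$ in probability.

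Put $v_i=\sum_jp_{ij}\xi_{ij}^2$ and $Z_i=\sum_jN_{ij}\xi_{ij}$. The mean number of visits to $i$ before time $T$ is at most $\pi^P_i(T+\kappa)$. With (26), this gives $\sum_iN_iv_i\to1$ in probability. Doob's inequality and $\max|\xi|\to0$ then give $\|\xi\|^2\to1$. Doob's inequality also shows that, for nonrandom $u$ and large $T$,
$$\mathbb E\Big(\sum_iu_iZ_i\Big)^2\le8T\sum_iu_i^2\pi^P_iv_i .$$
Apply this to $u=1$, to each $1_i$, and to an orthonormal basis of $\{u:u_o=0\}$ for the form $T\mathcal E_P$. Using (26) and (27), we find
$$\sum_iZ_i=O_P(1),\qquad \sum_i\frac{Z_i^2}{N_i}=O_P\Big(\frac\kappa T\Big),\qquad \sup_{u\in\mathcal H}\frac{(u\cdot Z)^2}{\mathcal E(u)}=O_P\Big(\frac\kappa T\Big). \tag{28}$$

Consider matrices with $K(Q)=O(a^2)$. Lemma 4(a) gives $\max|r_i-1|=o_P(1)$ and $\mathcal E(r)=O_P(a^2)$ uniformly over them, so $r\cdot Z=O_P(1)$ by (28). Thus, with $\varphi=q/\hat p$,
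$$nz\cdot\xi=\sum_er_iN_e(\varphi_e-1)\xi_e+O_P(1).$$
For $y<1$ we have $y(\varphi_e-1)\le h(\varphi_e)-y-\log(1-y)$. Taking $y=xar_i\xi_e$ and summing with weights $N_e$ gives $K(B)\ge(1-o_P(1))\,x^2a^2/2$.

Conversely, fix $x'>x$ and let $Q=Q(N\chi)$ with $\chi=1+x'a\xi$. By (19), $K(Q)\le(1+o_P(1))\,x'^2a^2/2$. By (28),
$$nz\cdot\xi=\sum_ir_i\,\frac{Z_i+x'a\sum_jN_{ij}\xi_{ij}^2}{1+x'aZ_i/N_i}=(1+o_P(1))\,x'a .$$
So $Q\in B$ with probability tending to one. Now let $x'$ decrease to $x$. ∎

**Proof of Proposition 1**: The chain is reversible and $\kappa=O(L)$. Put $J=T/(3L)$. By Chernoff bounds for binomial and negative binomial variables, all the counts $N_{oi}=N_{io}$ and $N_{ii}$ equal $(1+o_P(1))J$, uniformly in $1\le i\le L$. For $Q\in\mathcal Q$ we have
$$\pi_o=\frac1{1+F},\qquad F=\sum_{i=1}^L\frac{q_{oi}}{q_{io}} .$$

(a) Let $\varphi_i=q_{oi}/\hat p_{oi}$ and $y_i=\hat p_{io}/q_{io}$, so that $F=(2+o_P(1))L^{-1}\sum_i\varphi_iy_i$. The event is $F\ge1/u-1$, and $1/u-1>2$. It can be realized by changing only row $1$, with $y_1$ a constant multiple of $L$. This has $K(Q)\le(1+o_P(1))J\log L$.

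On the other hand,
$$K(Q)\ge(1-o_P(1))\,J\sum_i\big(h(\varphi_i)+h(1/y_i)\big).$$
Suppose that $K(Q)\le2J\log L$. Then every $\varphi_i$ is $O(\log L)$, and for fixed $\theta>0$ only $O(\log L)$ indices have $\varphi_iy_i>1+\theta$. On the event, some $y_i$ must therefore be at least of order $L/\log^2L$. This forces $K(Q)\ge(1-o_P(1))J\log L$. Theorem 2 and Corollary 1 give (a).

(b) Under $\Pi^\alpha$ the rows are independent, and $1/q_{io}$ has mean $1+(N_{ii}+\alpha)/(N_{io}+\alpha-1)$ and variance of order $1/J$. Hence $F$ has posterior variance $O_P(1/T)$ and posterior mean
$$1+\frac{\sum_iN_{ii}+\alpha L}{N_o+\alpha L}+\frac1{N_o+\alpha L}\sum_i\frac{N_{ii}+\alpha}{N_{io}+\alpha-1}=2+O_P(T^{-1/2})+(3+o_P(1))\frac LT .$$
Here we used $\sum_iN_{ii}-N_o=O_P(\sqrt T)$.

Choose $a\to\infty$ with $a^2=o(L^2/T)$ and $a^2=o(T/L)$, and let $u_T=1/3-a/\sqrt T$. Chebyshev's inequality gives $\Pi^\alpha(B)\to1$. For $f=-1_o$, the function $\xi$ is bounded and $\sigma^2$ is a positive constant. So the proof of Corollary 2 shows that $K(B)\to\infty$. ∎
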